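# SHARP SMOOTHNESS AND STEP-SIZE CONDITIONS FOR ANCHORED FIXED POINT OPTIMIZATION ALGORITHMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the smoothness assumption can be weakened in Iiduka's incremental and broadcast algorithms for convex minimization over fixed point sets of firmly nonexpansive mappings. We assume that the objectives are Lipschitz continuous on bounded sets, that the iterates are bounded, and that the step sizes $\lambda_n$ and anchor weights $\alpha_n$ satisfy conditions implied by Iiduka's. We first prove that all weak cluster points are optimal if the objective is Fréchet differentiable at one solution, or if $\lambda_n^2/\alpha_n\to0$. We then show that this alternative is exact. If $\lambda_n^2/\alpha_n\not\to0$, every such objective that fails to be Fréchet differentiable at some point yields, after a quadratic function on a larger space is added, a strictly convex problem on which the iterates are bounded and do not converge weakly. One absolute value suffices, and so does a suitable everywhere Gâteaux differentiable function. Finally, for $\lambda_n\asymp n^{-a}$ and $\alpha_n\asymp n^{-b}$ with $a\le1/2$ and $a<b<2a$, the worst-case decay exponent of the objective excess at the last iterate is exactly $\min\{b-a,\,a-b/2\}$.

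**Key words.** counterexample, firmly nonexpansive mapping, Fréchet differentiability, Halpern iteration, incremental subgradient method, weak convergence

**AMS subject classifications.** 47H09, 65K05, 90C25

## 1. Introduction

This paper studies the limits of two distributed algorithms for the problem

$$\text{minimize } f(x):=\sum_{i\in I}f^{(i)}(x)\ \text{ subject to }\ x\in X:=\bigcap_{i\in I}\mathrm{Fix}\big(T^{(i)}\big),\tag{1.1}$$

where user $i\in I:=\{1,\dots,K\}$ holds a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$.

The incremental subgradient method [13] accepts nonsmooth objectives, but it needs the projection onto $X$. Iiduka [9] removed that need. In his incremental and broadcast algorithms, apart from a vanishing memory term, user $i$ performs the update

$$x\mapsto\alpha_nu^{(i)}+(1-\alpha_n)T^{(i)}\big(x-\lambda_n\nabla f^{(i)}(x)\big),$$

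where $u^{(i)}$ is an anchor as in Halpern's iteration [7]. He proved that bounded iterates converge weakly to the solution when each $f^{(i)}$ is strictly convex with a *Lipschitz continuous gradient*. The proof depends on the nonexpansivity of $\mathrm{Id}-\lambda_n\nabla f^{(i)}$.

Later work handled nonsmooth objectives by changing the algorithms. For subgradient methods without anchors, [10, Theorem 3.2] gives one optimal weak cluster point. It gives convergence of the whole sequence under strong convexity, or under strict convexity in finite dimensions. For an anchored method, [11, Theorem 3.1] shows that all weak cluster points are optimal, but that method evaluates proximity operators. These results do not say how much smoothness the algorithms of [9] need.

Our goal is to answer this question. We work with bounded iterates, objectives that are Lipschitz continuous on bounded sets, and a class of step sizes containing that of [9]. The results are as follows.

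(I) All weak cluster points are optimal if $f$ is Fréchet differentiable at a single solution, or if $\lambda_n^2/\alpha_n\to0$ (Theorem 3.1).

(II) Suppose that $\lambda_n^2/\alpha_n\not\to0$, and let $\varphi$ be *any* objective that is not Fréchet differentiable at some point. Then weak convergence fails for a problem, on a larger space, in which each user's objective is $\varphi$ plus a strictly convex quadratic function (Theorem 4.1).

(III) For power step sizes with exponents $a\le1/2$ and $a<b<2a$, the excess $f(x_n)-\min_Xf$ is at most a constant times $n^{-\min\{b-a,\,a-b/2\}}$, and the exponent cannot be improved (Theorem 5.1).

Some ingredients have precedents. Conditions of the type $\lambda_n^2/\alpha_n\to0$ are familiar as *sufficient* conditions in iterative regularization [2], and anchoring gives last-iterate convergence of subgradient methods for saddle problems [15]. The new points here are the necessity of the condition and its removal under differentiability at one point. The proof of (I) uses the argument of Šmulian's lemma (see [14]). In (II) we finish the construction with Kirszbraun's theorem, as Genel and Lindenstrauss [6] and Bauschke and Tung [4] do. Their examples defeat strong convergence, whereas ours must defeat weak convergence in the presence of an anchor. We also borrow the idea of pulse compression, using random binary words with small autocorrelations (see [12]).

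Section 2 states the assumptions and algorithms. Sections 3, 4, and 5 prove (I), (II), and (III). Section 6 lists remaining questions.

## 2. Assumptions, Algorithms, and Mathematical Preliminaries

**Assumption 2.1.**

(A1) Each $T^{(i)}\colon H\to H$ is firmly nonexpansive.

(A2) Each $f^{(i)}\colon H\to\mathbb R$ is convex and Lipschitz continuous on bounded sets.

(A3) Problem (1.1) has a solution. Its optimal value is denoted by $f^\star$.

**Assumption 2.2.** The sequences $(\lambda_n)\subset(0,\infty)$, $(\alpha_n)\subset(0,1]$, and $(\beta_n)\subset[0,1]$ are nonincreasing, tend to $0$, and satisfy

$$\sum_n\alpha_n=\infty,\qquad\alpha_n=o(\lambda_n),\qquad\beta_n=o(\alpha_n),\qquad\frac{\lambda_n}{\lambda_{n+1}}-1=o(\alpha_n).$$

These four conditions follow from (C1), (C4), (C6), and (C2) of [9, Assumption 3.1], respectively. They hold for

$$\lambda_n=\frac{\lambda_0}{(n+1)^a},\quad\alpha_n=\frac1{(n+1)^b},\quad\beta_n=\frac1{(n+2)^c}\qquad(0<a<b<1,\ c>b).\tag{2.1}$$

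The last condition has a consequence that we use repeatedly:

$$\lambda_m/\lambda_n\to1\quad\text{if } n\ge m\to\infty\text{ and }\textstyle\sum_{k=m}^{n-1}\alpha_k\text{ stays bounded.}\tag{2.2}$$

In both algorithms, user $i$ receives a point $\xi_n^{(i)}$, picks $g_n^{(i)}\in\partial f^{(i)}(\xi_n^{(i)})$, and computes

$$\begin{aligned}d_n^{(i)}&:=-g_n^{(i)}+\beta_nd_{n-1}^{(i)},&\hat x_n^{(i)}&:=\xi_n^{(i)}+\lambda_nd_n^{(i)},\\ y_n^{(i)}&:=T^{(i)}(\hat x_n^{(i)}),&x_n^{(i)}&:=\alpha_nu^{(i)}+(1-\alpha_n)y_n^{(i)}.\end{aligned}$$

**Algorithm 2.1** (Incremental). Take $x_0\in H$ and $d_{-1}^{(i)}\in-\partial f^{(i)}(u^{(i)})$. Put $\xi_n^{(1)}:=x_n$, $\xi_n^{(i)}:=x_n^{(i-1)}$ for $i\ge2$, and $x_{n+1}:=x_n^{(K)}$.

**Algorithm 2.2** (Broadcast). Take $x_0:=K^{-1}\sum_iu^{(i)}$ and $d_{-1}^{(i)}:=0$. Put $\xi_n^{(i)}:=x_n$ and $x_{n+1}:=K^{-1}\sum_ix_n^{(i)}$.

For differentiable objectives these are Algorithms 3.1 and 4.1 of [9], up to indexing. Algorithm 3.2 of [9] is Algorithm 2.1 with the users relabeled.

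Since $\beta_n\to0$, there is a constant $B\ge1$, depending only on $(\beta_n)$, with the following property: $-d_n^{(i)}$ is a combination of $-d_{-1}^{(i)},g_0^{(i)},\dots,g_n^{(i)}$ with nonnegative coefficients whose sum is at most $B$.

We use the following standard results.

**Proposition 2.1** ([3, 17]).

(i) *$T$ is firmly nonexpansive if and only if $2T-\mathrm{Id}$ is nonexpansive, and if and only if*
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\quad(x,y\in H).$$
*The projection $P_C$ onto a nonempty closed convex set $C$ is firmly nonexpansive.*

(ii) *If $T$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Tx_n\to0$, then $Tx=x$.*

(iii) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Proposition 2.2** ([5, Lemma 1.2]). *If $0\le a_{n+1}\le(1-b_n)a_n+o(b_n)$, where $b_n\in(0,1]$ and $\sum b_n=\infty$, then $a_n\to0$.*

**Proposition 2.3** ([1]). *A sum of $R$ martingale differences, each bounded by $1$ in absolute value, exceeds $h>0$ with probability at most $\exp(-h^2/(2R))$.*

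## 3. Convergence without Lipschitz Continuous Gradients

As in [9], we assume boundedness.

**Assumption 3.1.** The sequences $(y_n^{(i)})_n$, $i\in I$, are bounded.

Put $D(x):=\sum_i\|x-T^{(i)}(x)\|$.

**Theorem 3.1.** *Suppose that Assumptions 2.1, 2.2, and 3.1 hold, together with one of the following conditions:*

(F) *$f$ is Fréchet differentiable at some solution of Problem (1.1);*

(S) *$\lambda_n^2/\alpha_n\to0$.*

*Then Algorithms 2.1 and 2.2, with any choice of subgradients, satisfy $f(x_n)\to f^\star$, $D(x_n)\to0$, and $x_n^{(i)}-x_n\to0$. Every weak cluster point of $(x_n)$ is a solution. If the solution is unique, $(x_n)$ and all $(x_n^{(i)})$ converge weakly to it.*

Thus, in the theorems of [9], Lipschitz continuity of the gradients can be replaced by their boundedness on bounded sets.

Let us compare the two proofs. Reference [9] shows that $\|x_{n+1}-x_n\|=o(\lambda_n)$. This already fails for subgradient steps on $|x|$. We show instead that the displacement over $1/\lambda_n$ iterations tends to $0$.

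### 3.1. Proof of Theorem 3.1

By Assumption 3.1 and (A2), all sequences in the algorithms are bounded. The letter $M$ denotes positive constants that depend only on the problem and the run. Fix a solution $x^\star$, chosen as in (F) if (F) holds. Put $K':=1$ for Algorithm 2.1 and $K':=K$ for Algorithm 2.2, and define

$$r_n^{(i)}:=\hat x_n^{(i)}-y_n^{(i)},\qquad R_n:=\sum_i\|r_n^{(i)}\|^2,\qquad G_n:=\sum_i\langle g_n^{(i)},\xi_n^{(i)}-x^\star\rangle,\qquad h_n:=K'\|x_n-x^\star\|^2.$$

The definitions of the algorithms give

$$x_n^{(i)}-\xi_n^{(i)}=\lambda_nd_n^{(i)}-r_n^{(i)}+\alpha_n(u^{(i)}-y_n^{(i)}),\qquad K'(x_{n+1}-x_n)=\sum_i(x_n^{(i)}-\xi_n^{(i)}).\tag{3.1}$$

**Lemma 3.1.** *For all $n$ and $i$,*

(i) $\|\xi_n^{(i)}-x_n\|+D(x_n)\le M(\lambda_n+\sqrt{R_n})$;

(ii) $2\lambda_nG_n+R_n\le h_n-h_{n+1}+M(\alpha_n+\lambda_n^2)$;

(iii) $2\lambda_n(f(x_n)-f^\star)+R_n/2\le h_n-h_{n+1}+M(\alpha_n+\lambda_n^2)$.

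*Proof.* (i) Use (3.1) and $\|x_n-T^{(i)}x_n\|\le\|r_n^{(i)}\|+2\|x_n-\hat x_n^{(i)}\|$.

(ii) Proposition 2.1(i) and $\lambda_n\beta_n=O(\alpha_n)$ give

$$\begin{aligned}\|x_n^{(i)}-x^\star\|^2&\le\|\hat x_n^{(i)}-x^\star\|^2-\|r_n^{(i)}\|^2+M\alpha_n\\&\le\|\xi_n^{(i)}-x^\star\|^2-2\lambda_n\langle g_n^{(i)},\xi_n^{(i)}-x^\star\rangle-\|r_n^{(i)}\|^2+M(\alpha_n+\lambda_n^2).\end{aligned}$$

Sum over $i$. The distances telescope for Algorithm 2.1. For Algorithm 2.2, use the convexity of $\|\cdot\|^2$.

(iii) By the subgradient inequality and (i), $G_n\ge f(x_n)-f^\star-M(\lambda_n+\sqrt{R_n})$. Insert this in (ii) and use $2M\lambda_n\sqrt{R_n}\le R_n/2+2M^2\lambda_n^2$. □

The next lemma is the only place where (F) or (S) is used.

**Lemma 3.2.** *There are vectors $\bar g^{(i)}$ such that*
$$\sum_{n\in J}\lambda_n^2\|g_n^{(i)}-\bar g^{(i)}\|^2\to0\quad(i\in I)$$
*along every sequence of integer intervals $J$ for which $\min J\to\infty$ and $\sum_{n\in J}(\alpha_n+\lambda_n^2)$ stays bounded.*

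*Proof.* Under (S), $\sum_J\lambda_n^2\to0$, so we can take $\bar g^{(i)}=0$.

Assume (F), and pick $\bar g^{(i)}\in\partial f^{(i)}(x^\star)$. Then $\sum_i\bar g^{(i)}=\nabla f(x^\star)$. The remainders $f^{(i)}(x^\star+v)-f^{(i)}(x^\star)-\langle\bar g^{(i)},v\rangle$ are nonnegative and their sum is $o(\|v\|)$. Given $\eta>0$, choose $\tau>0$ so that each remainder is at most $\eta\tau$ for $\|v\|\le\tau$. For $g\in\partial f^{(i)}(\xi)$,

$$f^{(i)}(x^\star+v)\ge f^{(i)}(x^\star)+\langle\bar g^{(i)},\xi-x^\star\rangle+\langle g,x^\star+v-\xi\rangle.$$

Taking the supremum over $\|v\|\le\tau$ yields

$$\|g-\bar g^{(i)}\|\le\eta+\tau^{-1}\langle g-\bar g^{(i)},\xi-x^\star\rangle.$$

Put $\Pi_n:=\sum_i\langle g_n^{(i)}-\bar g^{(i)},\xi_n^{(i)}-x^\star\rangle$, a sum of nonnegative terms. Since the subgradients are bounded and $\eta$ is arbitrary, it suffices to prove that $\sum_J\lambda_n^2\Pi_n\to0$.

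For every $\delta>0$ there is $M_\delta$ such that

$$\langle\nabla f(x^\star),x_n-x^\star\rangle\ge-\delta-M_\delta D(x_n)\quad\text{for all }n.$$

Otherwise boundedness and Proposition 2.1(ii) would give $x\in X$ with $\langle\nabla f(x^\star),x-x^\star\rangle\le-\delta$, contradicting the optimality of $x^\star$ on the convex set $X$. Enlarging $M_\delta$ as necessary, we obtain $\Pi_n\le G_n+\delta+M_\delta(\lambda_n+\sqrt{R_n})$ from Lemma 3.1(i). Hence

$$2\lambda_n\Pi_n\le2\lambda_nG_n+R_n+2\delta\lambda_n+M_\delta\lambda_n^2.$$

Lemma 3.1(ii) now gives $\sum_J\lambda_n\Pi_n\le M+(\delta+o(1))\sum_J\lambda_n$. Multiplying by $\lambda_{\min J}$ and using (2.2), we find that $\sum_J\lambda_n^2\Pi_n\le\delta\sum_J\lambda_n^2+o(1)$. Since $\delta$ is arbitrary, the lemma follows. □

For a lag $m\ge1$ and any sequence $(s_n)$, write $\Delta s_n:=s_{n+m}-s_n$. Put

$$\varepsilon_n:=\lambda_n^2\sum_i\|\Delta g_n^{(i)}\|^2+|\Delta\lambda_n|+|\Delta\alpha_n|+\lambda_n\beta_n+\alpha_n^2.$$

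**Lemma 3.3.** *There are $M$ and $n_0$, independent of $m$, such that for $n\ge n_0$,*
$$\|\Delta x_{n+1}\|^2\le(1-\alpha_n)\|\Delta x_n\|^2-M^{-1}\|\Delta x_{n+1}-\Delta x_n\|^2+M\varepsilon_n.$$

*Proof.* We have $\Delta(\lambda_nd_n^{(i)})=-\lambda_n\Delta g_n^{(i)}+O(|\Delta\lambda_n|+\lambda_n\beta_n)$. The monotonicity of $\partial f^{(i)}$ therefore gives $\|\Delta\hat x_n^{(i)}\|^2\le\|\Delta\xi_n^{(i)}\|^2+M\varepsilon_n$. Also, $\Delta x_n^{(i)}=(1-\alpha_n)\Delta y_n^{(i)}+O(|\Delta\alpha_n|)$. By Proposition 2.1(i),

$$\|\Delta x_n^{(i)}\|^2\le(1-\alpha_n)\big(\|\Delta\xi_n^{(i)}\|^2-\|\Delta r_n^{(i)}\|^2\big)+M\varepsilon_n.$$

Chain these inequalities for Algorithm 2.1, and average them for Algorithm 2.2. Once $(1-\alpha_n)^K\ge1/2$, we get

$$\|\Delta x_{n+1}\|^2\le(1-\alpha_n)\|\Delta x_n\|^2-\tfrac12\sum_i\|\Delta r_n^{(i)}\|^2+M\varepsilon_n.$$

Finally, (3.1) gives $\|\Delta x_{n+1}-\Delta x_n\|^2\le M(\sum_i\|\Delta r_n^{(i)}\|^2+\varepsilon_n)$. □

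**Lemma 3.4.** *Let $m_N:=\lceil1/\lambda_N\rceil$ and $\Theta_N:=\max_{1\le m\le m_N}\|x_{N+m}-x_N\|$. Then $\Theta_N\to0$.*

*Proof.* Fix an integer $q\ge2$. For large $N$, let $N'<N$ be the largest integer with $\sum_{n=N'}^{N-1}(\alpha_n+\lambda_n^2)\ge2q^4$, and let $J:=[N',N+m_N]$. Then $N'\to\infty$ and $\sum_J(\alpha_n+\lambda_n^2)=2q^4+o(1)$. By (2.2), $\lambda_n/\lambda_N\to1$ uniformly on $J$.

Below, all estimates are uniform in $m\le m_N$, the constants $M$ do not depend on $q$, and unmarked sums run over $N'\le n<N$. Telescoping gives

$$\sum|\Delta\lambda_n|\le m_N(\lambda_{N'}-\lambda_{N+m_N})\to0,\qquad\sum|\Delta\alpha_n|\le m_N\alpha_{N'}\to0.$$

Together with Lemma 3.2 and $\lambda_n\beta_n+\alpha_n^2=o(\alpha_n)$, this shows that $\sum\varepsilon_n\to0$.

If $\sum\alpha_n\ge q^4$, Lemma 3.3 gives $\|\Delta x_N\|^2\le M\exp(-q^4)+o(1)$.

Otherwise $\sum\lambda_n^2\ge q^4$, so $N-N'\ge(1-o(1))q^4m_N^2$. Then $[N',N)$ contains at least $q^3m_N/2$ disjoint intervals of length $\ell:=qm_N$. Lemma 3.3 gives $\sum\|\Delta x_{n+1}-\Delta x_n\|^2\le M$. On one of these intervals, say $[n,n+\ell)$, the corresponding sum is thus at most $M/(q^3m_N)$. By the Cauchy–Schwarz inequality, $\|\Delta x_k-\Delta x_n\|\le M/q$ on that interval. On the other hand,

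$$\Big\|\frac1\ell\sum_{k=n}^{n+\ell-1}\Delta x_k\Big\|=\Big\|\frac1\ell\sum_{k=n}^{n+m-1}(x_{k+\ell}-x_k)\Big\|\le\frac Mq.$$

Hence $\|\Delta x_n\|\le M/q$, and Lemma 3.3 gives $\|\Delta x_N\|^2\le\|\Delta x_n\|^2+o(1)$.

Combining the two cases, we get $\limsup_N\Theta_N\le M/q$. Let $q\to\infty$. □

*Proof of Theorem 3.1.* Sum Lemma 3.1(iii) over $N\le n<N+m_N$. On this interval, $\sum\lambda_n\to1$ by (2.2), and $f(x_n)\ge f(x_N)-M\Theta_N$. Moreover, $h_N-h_{N+m_N}\le M\Theta_N$. We obtain $\sum R_n\le M$ and

$$f(x_N)-f^\star\le M\Big(\Theta_N+\frac{\alpha_N}{\lambda_N}+\lambda_N\Big).\tag{3.2}$$

Some $n$ in the interval has $R_n\le M\lambda_N$, so Lemma 3.1(i) gives $D(x_N)\le M(\Theta_N+\sqrt{\lambda_N})\to0$.

By Proposition 2.1(ii), all weak cluster points lie in $X$. The weak lower semicontinuity of $f$, (3.2), and Lemma 3.4 show that they are solutions and that $f(x_n)\to f^\star$. Lastly,
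$$\|x_n^{(i)}-x_n\|\le\|\xi_n^{(i)}-x_n\|+D(x_n)+M\lambda_n,$$
which tends to $0$ by induction on $i$. □

## 4. Counterexamples from Every Point of Nondifferentiability

This section proves the converse of Theorem 3.1. Quadratic functions are understood to be continuous and may have linear and constant terms.

**Theorem 4.1.** *Suppose that Assumption 2.2 holds and $\limsup_n\lambda_n^2/\alpha_n>0$. Fix $K\ge1$ and one of Algorithms 2.1 and 2.2. Let $E$ be a real Hilbert space, and let $\varphi\colon E\to\mathbb R$ be convex, Lipschitz continuous on bounded sets, and not Fréchet differentiable at $\bar p$. Fix any selection $\varphi'(p)\in\partial\varphi(p)$.*

*Then there are a strictly convex quadratic function $\psi$ on $H:=E\times\ell^2$, a firmly nonexpansive $T\colon H\to H$, and $u\in H$ with the following properties. Let $p$ denote the $E$-component of $x$, and let every user have the objective $\varphi(p)+\psi(x)$, the mapping $T$, and the anchor $u$. Run the algorithm from $x_0=u$ with the selection $\varphi'$. Then:*

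(i) *Assumptions 2.1 and 3.1 hold, and $(\bar p,0)$ is the unique solution of Problem (1.1);*

(ii) *none of the sequences $(x_n)$ and $(x_n^{(i)})$ converges weakly, and each has a weak cluster point that is not a solution.*

Theorems 3.1 and 4.1 together give a characterization.

**Corollary 4.1.** *Fix step sizes satisfying Assumption 2.2, $K\ge1$, one of the algorithms, a point $\bar p\in E$, and a convex $\varphi$ that is Lipschitz continuous on bounded sets. Consider the problems on $E\times\ell^2$ that satisfy Assumption 2.1, whose objectives $f^{(i)}$ are $\varphi$ plus strictly convex quadratic functions, and whose solution has $E$-component $\bar p$. All runs satisfying Assumption 3.1 on all these problems converge weakly if and only if $\varphi$ is Fréchet differentiable at $\bar p$ or $\lambda_n^2/\alpha_n\to0$.*

The step sizes (2.1) are covered by Theorem 4.1 exactly when $b\ge2a$. This includes choices admitted in [9], such as $(a,b)=(1/4,1/2)$. The simplest example of $\varphi$ is $|p|$ on $\mathbb R$. Another is

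$$\varphi(p):=\max_{\|v\|\le1}\Big(\langle v,p\rangle-\sum_{j\ge1}\frac{v_j^2}{2j}\Big)\qquad(p\in\ell^2).$$

The maximizer is unique, so this Lipschitz function is Gâteaux differentiable everywhere, with gradient $0$ at $0$. It is not Fréchet differentiable at $0$, because $\varphi(e_j/j)=1/(2j)$ for the unit vectors $e_j$. Therefore "Fréchet" cannot be replaced by "Gâteaux" in Theorem 3.1, and the failure occurs even when there is no choice of subgradient.

### 4.1. Proof of Theorem 4.1

The construction uses four components, $x=(p,s,t,z)$. A tiny displacement of $p$ changes the subgradient by a fixed amount. The mapping converts each such change into a pulse of size about $\lambda_n$, which travels along the sequence $z$. About $1/\lambda_n^2$ pulses form a signal whose norm is of order one, and the anchor has no time to erase it when $\alpha_n=O(\lambda_n^2)$. The signal then abruptly crosses a hyperplane, and a projection transfers part of it to the fixed coordinate $t$. The coordinate $s$ labels the iterations, so that a single mapping can supply the displacements at the right times.

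The hypothesis $\limsup\lambda_n^2/\alpha_n>0$ is used only in the last paragraph of the proof.

**Reduction to one sequence.** Put $\kappa:=1$ for Algorithm 2.2. For Algorithm 2.1, put $\kappa:=K$, rename $\xi_n^{(i)}$ as $x_{nK+i-1}$, and repeat each step size $K$ times. The repeated sequences still satisfy Assumption 2.2. Since the users are identical, both algorithms become

$$d_k=-g(x_k)+\beta_kd_{k-\kappa},\qquad\hat x_k=x_k+\lambda_kd_k,\qquad x_{k+1}=\alpha_ku+(1-\alpha_k)T(\hat x_k).\tag{4.1}$$

Here $g$ is the selected subgradient, $x_0=u$, and $d_k$ equals $0$ or $-g(u)$ for $k<0$. Thus $-d_k$ is a nonnegative combination of $g(x_0),\dots,g(x_k)$ with coefficient sum at most $B$.

**Normalization of $\varphi$.** We may assume that $\bar p=0$ and $\varphi(0)=0$. We may also subtract a linear function from $\varphi$, because it can be absorbed in $\psi$. For a unit vector $v$, the function $\sigma_v(\tau):=\langle\varphi'(\tau v),v\rangle$ is nondecreasing. There are two cases.

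*Case I: $\partial\varphi(0)$ is not a singleton.* Choose a unit vector $v$ and a maximizer $g_1$ of $\langle\cdot,v\rangle$ on $\partial\varphi(0)$ such that $2\vartheta:=\langle g_1-\varphi'(0),v\rangle>0$. Subtract $\langle(g_1+\varphi'(0))/2,\cdot\rangle$ from $\varphi$. Then
$$\sigma_v(0)=-\vartheta,\qquad\lim_{\tau\downarrow0}\sigma_v(\tau)=\vartheta.$$

*Case II: $\partial\varphi(0)$ is a singleton.* Subtract $\langle\varphi'(0),\cdot\rangle$, so that $\varphi$ has Gâteaux derivative $0$ at $0$. Since it is not Fréchet differentiable there, there are $\vartheta>0$ and nonzero vectors $h_i\to0$ with $\varphi(h_i)\ge3\vartheta\|h_i\|$.

In both cases $0\in\partial\varphi(0)$, so $\varphi\ge0$.

**Lemma 4.1.** *In Case II, for each $\rho>0$ and each finite-dimensional subspace $E_0\subset E$, there is a unit vector $v\perp E_0$ with $\sigma_v(\rho)\ge2\vartheta$.*

*Proof.* Write $h_i=h_i'+h_i''$ with $h_i'\in E_0$ and $h_i''\perp E_0$. On the finite-dimensional space $E_0$ we have $\varphi(h)=o(\|h\|)$. For large $i$, convexity gives
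$$\varphi(2h_i'')\ge2\varphi(h_i)-\varphi(2h_i')\ge4\vartheta\|h_i\|\ge2\vartheta\|2h_i''\|,$$
and $0<\|2h_i''\|\le\rho$. With $v:=h_i''/\|h_i''\|$, we get $\sigma_v(\rho)\ge\varphi(\rho v)/\rho\ge2\vartheta$. □

**The objective.** Identify $H$ with $E\times\mathbb R\times\mathbb R\times\ell^2$. Let $e_0,e_1,\dots$ be the standard basis of the last factor, and define
$$Se_i:=e_{i+1},\qquad U:=\tfrac12(\mathrm{Id}+S),\qquad Qe_i:=2^{-i-1}e_i.$$
Note that $\|Qz\|\le\|z\|_\infty$. Set

$$q:=\frac1{2\lambda_0B},\qquad\gamma:=10^{-7}\vartheta,\qquad G:=1+\sup_{\|p\|\le1}\|\varphi'(p)\|,\qquad P:=1+\lambda_0BG.$$

The anchor is $u:=(0,1,0,0)$, and each user's objective is

$$F(p,s,t,z):=\varphi(p)+\tfrac12\|p\|^2+\tfrac q2s^2+\gamma\big(t+\tfrac12t^2\big)+\tfrac12\langle z,Qz\rangle.$$

On the half-space $\{t\ge0\}$, we have $F\ge\gamma t$, and $F$ vanishes only at $0$.

**A model mapping.** A *configuration* consists of the following three objects, for some $j\ge0$.

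- A set $C\subset E$. In Case I, $C=\{p:\langle p,v\rangle\ge0\}$. In Case II, $C=\{p:\langle p,v_i\rangle\ge-\eta_i,\ 1\le i\le j\}$, with orthonormal $v_i$ and $\eta_i>0$.
- A set $W=\{(t,z):\langle w_i,z\rangle\le t+0.06A_i,\ 1\le i\le j\}$, where $A_i>0$, $\|w_i\|\le1$, and $w_i$ has finite support.
- A sequence $(\delta_k)\subset E$ with finitely many nonzero terms.

For a number $\theta\in[1/4,1/2]$ to be chosen below, define

$$V_0(p,s,t,z):=\big(-P_Cp,\ (2\theta-1)s,\ \bar t,\ S\bar z+\mathrm{dist}(p,C)e_0\big),\qquad(\bar t,\bar z):=P_W(|t|,z).$$

The projection $P_C$ is firmly nonexpansive, and $S$ is an isometry with range orthogonal to $e_0$. Hence

$$\|V_0x-V_0x'\|^2\le\|x-x'\|^2-\tfrac34|s-s'|^2.\tag{4.2}$$

The *run* of a configuration is the recursion (4.1) for $F$, with $T(\hat x_k)$ replaced by $\frac12(\hat x_k+V_0\hat x_k)+(\delta_k,0,0,0)$. Write $\hat x_k=(\hat p_k,\hat s_k,\hat t_k,\hat z_k)$ and $\nu_k:=\mathrm{dist}(\hat p_k,C)$. Projection onto $W$ adds a nonnegative combination of the vectors $(1,-w_i)$, so

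$$P_W(|\hat t_k|,\hat z_k)=(|\hat t_k|+\mu_k,\bar z_k)\quad\text{with}\quad\|\bar z_k-\hat z_k\|\le\mu_k.$$

In components, the run is

$$\begin{aligned}p_{k+1}&=(1-\alpha_k)\big(\tfrac12(\hat p_k-P_C\hat p_k)+\delta_k\big),&s_{k+1}&=\alpha_k+(1-\alpha_k)\theta\hat s_k,\\ t_{k+1}&=(1-\alpha_k)\big(\max\{\hat t_k,0\}+\tfrac12\mu_k\big),&z_{k+1}&=\tfrac12(1-\alpha_k)\big(\hat z_k+S\bar z_k+\nu_ke_0\big).\end{aligned}\tag{4.3}$$

In particular, $t_k\ge0$, $\hat t_k\le t_k$, and $z_k$ has finite support. The sequence $(\hat s_k)$ does not depend on the configuration. Put $\Gamma_k:=\inf_{l\ne k}|\hat s_k-\hat s_l|$.

**Lemma 4.2.** *There is $\theta\in[1/4,1/2]$ such that $\Gamma_k>0$ for all large $k$. Moreover, $|s_k|\le1$ and $\Gamma_k\le|\hat s_k|$ for all $k$.*

*Proof.* Since $\lambda_kBq\le1/2$, induction gives $|s_k|\le1$. Then $|s_{k+1}|\le\alpha_k+(|s_k|+\lambda_kBq)/2$, so $s_k$ and $\hat s_k$ tend to $0$. This also gives $\Gamma_k\le|\hat s_k|$.

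Let $k_0$ be the first index with $\alpha_{k_0}<1$. For $k\le k_0$ we have $s_k=1$, and $\hat s_k\ge1/2$ is independent of $\theta$. For $k>k_0$, $\hat s_k$ equals $(1-\lambda_kq)s_k$ plus a fixed linear combination of $s_0,\dots,s_{k-1}$. By induction, it is a polynomial in $\theta$ of degree exactly $k-k_0$.

Choose $\theta$ outside the countable set of roots of the polynomials $\hat s_k$ and $\hat s_k-\hat s_l$, where $k>k_0$ and $l\ne k$. Since $\hat s_l\to0$, we get $\Gamma_k>0$ for $k>k_0$. □

We fix this $\theta$. The next lemma supplies the signal and the hyperplane.

**Lemma 4.3.** *Let $L:=1024$. For every sufficiently large integer $R$, put $m:=L^2R$ and $N:=mR$, so that $m=L\sqrt N$. There are $\chi_0,\dots,\chi_{N-1}\in\{0,1\}$, vanishing at odd indices, and a finitely supported $w\in\ell^2$ with*
$$\|w\|\le1,\qquad\|w\|_\infty\le N^{-1/2},\qquad\|w\|_1\le N^{1/2},$$
*such that the vectors $\zeta_0:=0$ and $\zeta_{l+1}:=U\zeta_l+\frac12\chi_le_0$ satisfy*
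$$\langle w,\zeta_l\rangle\le0.05\sqrt N\quad(0\le l\le N-m),\qquad\langle w,\zeta_N\rangle\ge0.08\sqrt N.$$
*The entries of $\zeta_l$ lie in $[0,1]$, and at most $l$ of them are nonzero.*

*Proof.* There are $\omega_0,\dots,\omega_{R-1}\in\{0,1\}$ such that, with $\omega_r:=0$ for $r<0$,

$$\sum_{r=0}^{R-1}\omega_r\ge\frac{3R}8,\qquad\sum_{r=0}^{R-1}(2\omega_r-1)\omega_{r-d}\le\frac R8\quad(d\ge1).\tag{4.4}$$

Indeed, take independent fair bits. The second sum vanishes for $d\ge R$. By Proposition 2.3, each of the remaining $R$ inequalities fails with probability at most $\exp(-R/128)$.

For integers $n<N$, put $\Omega(n):=\omega_{\lfloor n/m\rfloor}$. Let $\chi_n:=\Omega(n)$ for even $n$ and $\chi_n:=0$ for odd $n$. Define
$$w(i):=\frac{2\Omega(N-2i-2)-1}{\sqrt N}\quad(0\le i<N/2),$$
and $w(i):=0$ otherwise. The norm bounds on $w$ follow.

Let $\tau_i$ be the number of fair coin tosses needed to obtain $i+1$ heads. Since $\frac12(U^ne_0)(i)=2^{-n-1}\binom ni=\Pr(\tau_i=n+1)$, we have
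$$\zeta_l(i)=\mathbb E\,\chi_{l-\tau_i}.$$
This proves the last assertion.

The mean and variance of $\tau_i$ both equal $2i+2$, and $\mathbb E(-1)^{\tau_i}=(-1/3)^{i+1}$. Fix $l\le N$, and let $D_i$ be the distance from $l-2i-2$ to $m\mathbb Z$. If $|\tau_i-2i-2|<D_i$, then $\Omega(l-\tau_i)=\Omega(l-2i-2)$. For $i<N/2$, Chebyshev's inequality therefore gives

$$\big|\zeta_l(i)-\tfrac12\Omega(l-2i-2)\big|\le\min\{1,N/D_i^2\}+3^{-i-1}.$$

Each value of $D_i$ occurs at most $2R$ times, and $\sum_{D\ge0}\min\{1,N/D^2\}\le3\sqrt N$. The sum of these errors is thus at most $6N/L+1\le N/100$. Consequently, $\langle w,\zeta_l\rangle$ is within $\sqrt N/100$ of

$$\frac1{2\sqrt N}\sum_{0\le n<N,\ n\text{ even}}(2\Omega(n)-1)\,\Omega(n-N+l).$$

Split this sum into the $m/2$ even residue classes modulo $m$. For $l=N$, each class gives the first sum in (4.4), so the expression is at least $3\sqrt N/32$. For $l\le N-m$, each class gives the second sum in (4.4) for some $d\ge1$, so the expression is at most $\sqrt N/32$. □

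**Admissible configurations.** Put $Y_k:=\|(t_k,z_k)\|$. We call a configuration *admissible* if it and its run satisfy the following conditions:

(P1) $\|p_k\|\le1$ and $Y_k\le1$ for all $k$;

(P2) $p_k=0$ and $\nu_k=0$ for all large $k$;

(P3) $\|\delta_k\|\le\min\{1,\Gamma_k^2/(50P)\}$ for all $k$.

The configuration with $j=0$ and all $\delta_k=0$ is admissible. Indeed, its run has $p_k=0$, $\nu_k=0$, and $Y_k=0$ for all $k$. In Case I this holds because $\hat p_k$ is a nonnegative multiple of $-\varphi'(0)\in C$.

**Lemma 4.4.** (i) *In any run, if $\lambda_k\le1$ and $Y_l\le1$ for $l\le k$, then*
$$Y_{k+1}^2\le(1-\alpha_k)^2\big((Y_k+B\lambda_k\beta_k)^2+\tfrac12\nu_k^2\big).$$

(ii) *The run of an admissible configuration satisfies $Y_k=o(\lambda_k)$ and $\sup_k\|\bar z_k\|_1<\infty$.*

*Proof.* (i) Put $y:=(\hat t_k,\hat z_k)$ and $y':=(|\hat t_k|+\mu_k,\,S\bar z_k+\nu_ke_0)$. Since $0\in W$, we have $\|y'\|^2\le\|y\|^2+\nu_k^2$. The parallelogram law gives

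$$\Big\|\frac{y+y'}2\Big\|^2\le\|y\|^2+\frac{\nu_k^2}2-\Big\|\frac{y-y'}2\Big\|^2\le\max\{\hat t_k,0\}^2+\|\hat z_k\|^2+\frac{\nu_k^2}2.$$

The second inequality holds because $\|y-y'\|\ge2|\hat t_k|$ when $\hat t_k<0$. Now use $\max\{\hat t_k,0\}\le t_k$ and $\|\hat z_k\|\le\|z_k\|+B\lambda_k\beta_k$.

(ii) For large $k$, (i) gives $Y_{k+1}\le(1-\alpha_k)Y_k+B\lambda_k\beta_k$. By Assumption 2.2,
$$\frac{Y_{k+1}}{\lambda_{k+1}}\le\Big(1-\frac{\alpha_k}2\Big)\frac{Y_k}{\lambda_k}+o(\alpha_k).$$
Proposition 2.2 yields $Y_k=o(\lambda_k)$. Hence $\hat z_k\to0$, and so $\bar z_k=\hat z_k$ for large $k$. For these $k$,
$$\|z_{k+1}\|_1\le(1-\alpha_k)\|\hat z_k\|_1,\qquad\|\hat z_k\|_1\le(1+B\lambda_k\beta_k)\max_{l\le k}\|z_l\|_1.$$
Since eventually $B\lambda_k\beta_k\le\alpha_k$, these norms are bounded. □

Put $\epsilon:=10^{-8}/(1+\vartheta)^2$. For large $n$, let $N(n)$ be the largest number of the form $L^2R^2$, with $R$ an integer, that is at most $\epsilon/\max\{\alpha_n,\lambda_n^2\}$. Put $A(n):=\vartheta\lambda_n\sqrt{N(n)}$. Then $A(n)\le10^{-4}$, and

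$$\lambda_nN(n)\to\infty,\qquad\lambda_n=o(A(n)),\qquad A(n)\sim\vartheta\sqrt\epsilon\,\min\{1,\lambda_n/\sqrt{\alpha_n}\}.\tag{4.5}$$

The following lemma is the main step. It adds one excursion of $t_k$ without changing the past.

**Lemma 4.5.** *Let an admissible configuration be given. Let $n$ be sufficiently large and satisfy $A(n)\le4A_i$ for all $i\le j$. Then there is an admissible configuration with $A_{j+1}=A(n)$, obtained by adding constraints to $C$ and $W$ and changing $\delta_k$ only for $k\ge n-1$, such that:*

(i) *for $k<n$, the point $x_k$ and the two projections computed at step $k$ are unchanged;*

(ii) *$t_k\le\lambda_n$ for $n\le k<n+\kappa$;*

(iii) *$t_k\ge0.002A(n)$ for $n+N(n)<k\le n+N(n)+\kappa$.*

*Proof.* Write $\lambda,\alpha,N,A$ for $\lambda_n,\alpha_n,N(n),A(n)$, and take $m,\chi,w,\zeta$ from Lemma 4.3. All asymptotic statements refer to $n\to\infty$ with the given configuration fixed. Since $N\alpha\le\epsilon$, (2.2) gives $\lambda_k\sim\lambda$ uniformly for $n\le k\le n+N+\kappa$.

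*Step 1: the new configuration.* Choose $0<\rho\le\lambda^2$ with $\rho\le\Gamma_k^2/(100P)$ for $n-1\le k<n+N$.

In Case I, keep $v$ and $C$, and put $\eta:=0$. In Case II, let $E_0$ be spanned by $v_1,\dots,v_j$ and all $p_k$ and $\varphi'(p_k)$ with $k<n$. Take $v$ from Lemma 4.1, put $\eta:=\lambda(\sigma_v(\rho)-\vartheta)$, and add the constraint $\langle p,v\rangle\ge-\eta$ to $C$. In both cases,

$$\lambda\sigma_v(\rho)-\eta\sim\vartheta\lambda,\qquad\eta-\lambda_k\sigma_v(0)\ge\vartheta\lambda_k\quad(k\ge n).\tag{4.6}$$

Add the constraint $\langle w,z\rangle\le t+0.06A$ to $W$, and set
$$\delta_{n+l-1}:=\frac{\chi_l\rho}{1-\alpha_{n+l-1}}\,v\qquad(0\le l<N).$$
Then (P3) holds.

For $k<n$, the old projections satisfy the new constraints. In Case II, $P_C\hat p_k\in E_0$ is orthogonal to $v$. Also, Lemma 4.4(ii) and (4.5) give $|\langle w,\bar z_k\rangle|=O(N^{-1/2})=o(A)$, uniformly in $k$. This proves (i). It follows that the new run has $p_n=\chi_0\rho v$ and $Y_n=o(\lambda)$.

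*Step 2: the pulses.* Call $k=n+l$ a *pulse time* if $0\le l<N$ and $\chi_l=1$. We claim that $p_k=\tau_kv$ for all $k\ge n$, where

- $\tau_k=\rho$ and $\nu_k\sim\vartheta\lambda$, uniformly, at pulse times;
- $-0.6\vartheta\lambda\le\tau_k\le0$ and $\nu_k=0$ at all other times;
- $\tau_k=0$ for $k\ge n+N$.

We argue by induction on $k$. In Case II the old constraints on $p$ are satisfied by $\hat p_k$, since $\langle\hat p_k,v_i\rangle\ge-\lambda BG>-\eta_i$. In both cases, therefore, $\hat p_k-P_C\hat p_k=-\nu_kv$, where $\nu_k$ is the negative part of

$$\langle\hat p_k,v\rangle+\eta=(1-\lambda_k)\tau_k-\lambda_k\sigma_v(\tau_k)+\eta+O(\lambda_k\beta_k).$$

At a pulse time, this quantity is $-\vartheta\lambda(1+o(1))$ by (4.6). The next time is not a pulse time, so $\delta_k=0$ and $\tau_{k+1}=-(1-\alpha_k)\nu_k/2$, as required.

At any other time, $\sigma_v(\tau_k)\le\sigma_v(0)$. By (4.6), the quantity is at least $(0.4-o(1))\vartheta\lambda$ if $k<n+N$, and at least $(1-o(1))\vartheta\lambda_k$ if $k\ge n+N$. Thus $\nu_k=0$ and $p_{k+1}=(1-\alpha_k)\delta_k$. Since $N-1$ is odd, $p_{n+N}=0$. This proves the claim, and hence (P2).

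We have $\sum_{k\ge n}\nu_k^2\le A^2$. As long as $Y_0,\dots,Y_k\le1$, Lemma 4.4(i) gives, for $k\ge n$,
$$Y_{k+1}^2\le(1-\alpha_k)Y_k^2+\alpha_k/4+\nu_k^2/2.$$
By induction, $Y_k^2\le1/4+A^2\le1$ for all $k\ge n$. So (P1) holds, and the configuration is admissible.

*Step 3: the signal.* Define $\tilde\zeta_0:=0$ and $\tilde\zeta_{l+1}:=U\tilde\zeta_l+\frac12\nu_{n+l}e_0$. Since $U$ preserves nonnegativity, Step 2 gives $\|\tilde\zeta_l-\vartheta\lambda\zeta_l\|_\infty=o(\lambda)$ for $l\le N$. Hence

$$\|\tilde\zeta_l\|_\infty\le2\vartheta\lambda,\qquad\|\tilde\zeta_l\|\le2A,\qquad\langle w,\tilde\zeta_l\rangle=\vartheta\lambda\langle w,\zeta_l\rangle+o(A).$$

Let $k=n+l$. The vector $\hat z_k$ differs from $(\mathrm{Id}-\lambda_kQ)z_k$ by at most $B\lambda_k\beta_k\le\lambda\alpha$ in norm. Together with (4.3), this gives

$$\begin{aligned}\|\hat z_k-\tilde\zeta_l\|&\le\|z_k-\tilde\zeta_l\|+2\vartheta\lambda^2+\lambda\alpha&&(l\le N),\\ \|z_{k+1}-\tilde\zeta_{l+1}\|&\le\|\hat z_k-\tilde\zeta_l\|+\tfrac12\mu_k+2\alpha A&&(l<N).\end{aligned}$$

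Now $N\vartheta\lambda^2\le\sqrt\epsilon A$, $N\alpha\le\epsilon$, and $\|z_n\|+\lambda=o(A)$. Summation yields

$$\|\hat z_{n+l}-\tilde\zeta_l\|\le0.001A+\frac12\sum_{k=n}^{n+l-1}\mu_k\qquad(0\le l\le N).\tag{4.7}$$

It follows by induction that $\mu_{n+l}=0$ for $l\le N-m$. Indeed, if the sum in (4.7) vanishes, then
$$\langle w,\hat z_{n+l}\rangle\le(0.051+o(1))A<0.06A,$$
and, for $i\le j$,
$$\langle w_i,\hat z_{n+l}\rangle\le2\vartheta\lambda\|w_i\|_1+0.001A<0.06A_i.$$
During these steps $t_k$ does not increase. Since $t_n=o(\lambda)$, this proves (ii).

*Step 4: the excursion.* Put $\mu:=\sum_{k=n+N-m+1}^{n+N}\mu_k$. At $k=n+N$, Lemma 4.3 and (4.7) give

$$(0.079-o(1))A-\frac\mu2\le\langle w,\hat z_k\rangle\le\langle w,\bar z_k\rangle+\mu_k\le0.06A+|\hat t_k|+2\mu_k.$$

By (4.3), $|\hat t_k|\le t_k+O(\lambda)\le\mu/2+o(A)$. Therefore $3\mu\ge(0.019-o(1))A$, and so $\mu\ge0.006A$.

For all $k\ge n$, (P1) gives $\hat t_k\ge t_k-3\gamma\lambda$. Hence
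$$t_{k+1}\ge(1-\alpha)(t_k+\mu_k/2)-3\gamma\lambda.$$
For $n+N<k\le n+N+\kappa$, we conclude that
$$t_k\ge(1-\alpha)^{m+\kappa}\frac\mu2-3\gamma\lambda(m+\kappa).$$
Here $\alpha m\to0$ and $3\gamma\lambda m=3\cdot10^{-7}LA<0.0004A$. This proves (iii). □

*Proof of Theorem 4.1.* Let $\bar A:=\limsup_nA(n)$. Starting with $j=0$, apply Lemma 4.5 repeatedly, at times $n_1<n_2<\cdots$ with $n_{j+1}>n_j+N(n_j)+\kappa+1$. The condition $A(n)\le4A_i$ can always be met. If $\bar A>0$, use only times with $\bar A/2\le A(n)\le2\bar A$. If $\bar A=0$, it holds for all large $n$.

Let $C$ and $W$ now be the intersections of the sets so obtained, and define $V_0$ with these sets. Inequality (4.2) remains valid. For each $k$, the objects $x_k$ and $\delta_k$ and the two projections at step $k$ are eventually independent of $j$. The projected points belong to all the sets in the respective decreasing families, so they are also the projections onto $C$ and $W$. We thus obtain a bounded sequence satisfying (4.3), (P1), (P3), and Lemma 4.5(ii), (iii) for every $n=n_j$.

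It remains to absorb the perturbations $\delta_k$ into one mapping. Put $e:=(0,0,1,0)$, and define
$$V(\hat x_k):=V_0(\hat x_k)+(2\delta_k,0,0,0),\qquad V(0):=V_0(0)=0,\qquad V(-e):=V_0(-e)=e.$$
Take two entries $x,x'$ of the list $0,-e,\hat x_0,\hat x_1,\dots$. If neither is perturbed, then $\|Vx-Vx'\|\le\|x-x'\|$ by (4.2). Otherwise let $\delta_k$ be the perturbation of larger norm. Lemma 4.2 gives $|s-s'|\ge\Gamma_k$. By (P1) and $0\in C$, the $E$-components of $V_0x$ and $V_0x'$ have norm at most $P$. Hence (4.2) and (P3) give

$$\|Vx-Vx'\|^2\le\|x-x'\|^2-\tfrac34\Gamma_k^2+16P\|\delta_k\|+16\|\delta_k\|^2\le\|x-x'\|^2.$$

So $V$ is well defined and nonexpansive. Extend it to $H$ by Proposition 2.1(iii), and put $T:=(\mathrm{Id}+V)/2$. Then $T$ is firmly nonexpansive, and $(x_k)$ is exactly the sequence (4.1).

We have $T(0)=0$. Every fixed point $x$ satisfies $\|x-e\|=\|Vx-V(-e)\|\le\|x+e\|$, that is, $t\ge0$. Hence $0$ is the unique minimizer of $F$ on $\mathrm{Fix}(T)$. The sequence $(T\hat x_k)$ is bounded, so assertion (i) holds.

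Finally, $\limsup\lambda_n^2/\alpha_n>0$ and (4.5) give $\bar A>0$. Along each residue class of $k$ modulo $\kappa$, Lemma 4.5 yields
$$\liminf t_k=0,\qquad\limsup t_k\ge0.001\bar A.$$
Each sequence in assertion (ii) corresponds to such a class. Since it is bounded and $t$ is a continuous linear functional, (ii) follows. □

## 5. Exact Rate Exponent for Power Step Sizes

The construction also limits the speed of the algorithms when they do converge. The iterates need not be feasible, and the estimates below concern only the excess of $f(x_n)$ over $f^\star$.

**Theorem 5.1.** *Use the step sizes (2.1) with $a\le1/2$ and $a<b<2a$. Fix $K\ge1$ and one of Algorithms 2.1 and 2.2.*

(i) *Under Assumptions 2.1 and 3.1, there is $M$ such that $f(x_n)-f^\star\le Mn^{-\min\{b-a,\,a-b/2\}}$ for all $n\ge1$.*

(ii) *For every $\varphi$ as in Theorem 4.1, there is a problem of the form described there, satisfying Assumptions 2.1 and 3.1, for which $\limsup_nn^{a-b/2}(f(x_n)-f^\star)>0$.*

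(iii) *For every $\sigma>b-a$, there is a strictly convex problem on $\mathbb R$, satisfying Assumptions 2.1 and 3.1, for which $\limsup_nn^\sigma(f(x_n)-f^\star)=\infty$.*

The power step sizes admitted in [9] have $a+b<1$. For them,
$$\min\{b-a,\,a-b/2\}\le\frac{3(b-a)+4(a-b/2)}7=\frac{a+b}7<\frac17,$$
and $1/7$ is approached as $(a,b)\to(3/7,4/7)$. Thus $1/7$ is the exact supremum of the exponents that those step sizes guarantee under Assumptions 2.1 and 3.1.

By comparison, the last iterate of the projected subgradient method on a bounded set, with steps of order $n^{-1/2}$, has worst-case error of order $n^{-1/2}\log n$ [8, 16].

### 5.1. Proof of Theorem 5.1

(i) Let $N/2\le n\le N$ and $m\le m_N=O(N^a)$. Then $|\Delta\lambda_n|+|\Delta\alpha_n|=O(1/N)$. Since $a\le1/2$, we have $\varepsilon_n=O(N^{-2a})$. Lemma 3.3 gives
$$\|\Delta x_{n+1}\|^2\le(1-\alpha_N)\|\Delta x_n\|^2+MN^{-2a}.$$
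Iterating from $\lceil N/2\rceil$ to $N$, we get $\Theta_N^2\le M\exp(-N\alpha_N/3)+MN^{b-2a}$ for large $N$. The assertion follows from (3.2).

(ii) Use the construction of Subsection 4.1. By (4.5), $A(n_j)\asymp n_j^{b/2-a}$. Moreover, $N(n_j)=O(n_j^b)=o(n_j)$. One of the indices $k$ in Lemma 4.5(iii) is a multiple of $\kappa$, so $x_k$ is the iterate with index $k/\kappa\asymp n_j$ of the original algorithm. At that point,
$$f-f^\star=KF\ge K\gamma t_k\ge0.002K\gamma A(n_j).$$

(iii) Take $T^{(i)}:=P_{[-1,1]}$, $u^{(i)}=x_0:=1$, and $f^{(i)}(x):=|x|^r$. Choose $r\ge2$ so large that $\sigma(r-1)/r$ and $a(r-1)$ both exceed $b-a$.

Suppose that $f(x_n)=O(n^{-\sigma})$. Then $x_n=O(n^{-\sigma/r})$. For large $n$ the projections are inactive, and $\xi_n^{(i)}=x_n+O(\lambda_n)$. Hence $g_n^{(i)}=o(\alpha_n/\lambda_n)$ and $\lambda_nd_n^{(i)}=o(\alpha_n)$. By (3.1), $x_{n+1}-x_n\ge\alpha_n/2$ for all large $n$. Since $\sum\alpha_n=\infty$, this contradicts the boundedness of $(x_n)$. □

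## 6. Conclusion and Future Work

We determined when bounded runs of the algorithms of [9] keep their weak convergence for strictly convex objectives that are only Lipschitz continuous on bounded sets. Under Assumption 2.2, either Fréchet differentiability at the solution or $\lambda_n^2=o(\alpha_n)$ is sufficient. When the step-size condition fails, every point of Fréchet nondifferentiability leads to a counterexample, after a quadratic function on a larger space is added. The same construction gives the subgradient part of the exact rate exponent in Theorem 5.1.

Our counterexamples are infinite-dimensional, and their mappings depend on the step sizes and come from an extension theorem. We do not know whether the failure can occur for the special mappings built from finitely many projections in [9, Section 1]. The exact rate exponent for $a>1/2$, which lies outside the range of [9], also remains to be found.
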